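# The Blockwise Bootstrap of the Multivariate Empirical Process under ϕ-Mixing without a Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kim, Shin and Song (2001) proved that Künsch's block bootstrap is almost surely valid for the empirical process of a stationary $p$-dimensional sequence with summable $\phi$-mixing coefficients, continuous marginals and block length $O(n^{1/2-\varepsilon})$. We replace the mixing rate by a necessary and sufficient condition. For a stationary $\phi$-mixing sequence with any rate and any marginals, the empirical process converges weakly to a tight limit if and only if the bootstrapped process converges to that limit almost surely for all block lengths $l\to\infty$ with $l=o(n/\log^3n)$. These block lengths may depend on the data. Bootstrap convergence in probability for all nonrandom $l\to\infty$ with $l=o(n)$ is also equivalent, and so is a condition on covariances alone. All these statements hold if $\sum_j\phi^{1/2}(2^j)<\infty$.

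*Keywords:* Block bootstrap, multivariate empirical process, $\phi$-mixing, Giné–Zinn theorem, generic chaining

## 1. Introduction

For independent observations, Efron's bootstrap of an empirical process converges in probability exactly when the empirical process itself converges (Giné and Zinn, 1990). For dependent observations one resamples blocks of $l$ consecutive values, as proposed by Künsch (1989), and the equivalence can fail. Peligrad (1998) found stationary sequences whose bootstrapped mean obeys the central limit theorem although the mean does not.

The block bootstrap of the empirical process has therefore been justified under conditions on the speed of mixing. Naik-Nimbalkar and Rajarshi (1994) and Peligrad (1998) treated real observations, the latter under $\sum_{i\ge n}\alpha(i)=O(n^{-\gamma})$. Bühlmann (1994) treated dimension $p$ under a polynomial $\alpha$-mixing rate depending on $p$, as did Bücher and Kojadinovic (2016) for a multiplier version. Radulović (1996a) obtained convergence in probability for VC classes under a polynomial $\beta$-mixing rate; see also Radulović and Wegkamp (2017). Kim, Shin and Song (2001) showed that $\sum\phi(n)<\infty$ suffices in every dimension. For the sample mean there is a result without a mixing rate (Radulović, 1996b), but we know of none for the empirical process.

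We prove that the Giné–Zinn equivalence holds for the empirical distribution function of every stationary $\phi$-mixing sequence in $\mathbb R^p$. Within this class, the only assumption on the sequence that the bootstrap needs is the limit theorem it is meant to reproduce. We also remove the continuity of the marginals and enlarge the range of block lengths. The results quoted for $\alpha$- and $\beta$-mixing include sequences that are not $\phi$-mixing, and we say nothing about those.

Without a rate, there is no useful bound on the variances of increments, and the $n/l$ blocks cannot be coupled with independent ones. We compare the empirical process and its bootstrap, from above and from below, with the same Gaussian process. Two observations make this possible. First, doubling a stretch of data changes its normalized covariance appreciably in only a few directions. Second, a knockout tournament played along the time axis gives a Sudakov minoration with a strong probability bound. Talagrand's generic chaining then yields the comparison.

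Section 2 states the results. Section 3 contains the lemmas and proofs.

## 2. Preliminaries and statement of the main results

Let $\{\mathbf X_i\}_{i\in\mathbb Z}$ be a strictly stationary sequence in $\mathbb R^p$ with distribution function $F$ and marginals $F^{(j)}$. Put
$$\phi(n)=\sup\{|P(B\mid A)-P(B)|:\ A\in\sigma(\mathbf X_i,i\le0),\ P(A)>0,\ B\in\sigma(\mathbf X_i,i\ge n)\}.$$
The sequence is $\phi$-mixing if $\phi(n)\to0$. The empirical process is
$$W_n(\mathbf x)=n^{-1/2}\sum_{i=1}^n\big(1_{[\mathbf X_i\le\mathbf x]}-F(\mathbf x)\big).$$
Let $\Gamma_n$ be its covariance function, and let $B_n$ be the tight centered Gaussian process with covariance $\Gamma_n$. Its existence is checked in Section 3.

We write $\Longrightarrow$ for weak convergence in $\ell^\infty(\mathbb R^p)$, as in van der Vaart and Wellner (1996). Throughout, $W$ denotes a tight Borel random element of this space. Yokoyama (1980) proved weak convergence of the empirical process under
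$$\sum_n\phi(n)<\infty.\tag{2.1}$$

For a block length $l$, let $k=\lfloor n/l\rfloor$, and let $S_1,\dots,S_k$ be independent and uniform on $\{0,\dots,n-l\}$. Define
$$F_n^*(\mathbf x)=\frac1{kl}\sum_{i=1}^k\sum_{j=S_i+1}^{S_i+l}1_{[\mathbf X_j\le\mathbf x]},\qquad W^*_{n,l}=(kl)^{1/2}(F_n^*-E^*F_n^*).$$
Here $P^*$ and $E^*$ refer to the $S_i$, with the data held fixed. For almost sure statements we assume
$$l(n)\to\infty,\qquad l(n)=o(n/\log^3n).\tag{2.2}$$

**Theorem 1.** *Let $\{\mathbf X_i\}$ be strictly stationary and $\phi$-mixing. There is an event $\Omega_1$ of probability one such that, for every $\omega\in\Omega_1$, every sequence $l(n)$ satisfying (2.2) and every $W$, the following are equivalent:*

*(a) $W_{l(n)}\Longrightarrow W$;*

*(b) $B_{l(n)}\Longrightarrow W$;*

*(c) $W^*_{n,l(n)}\Longrightarrow W$ under $P^*$ at $\omega$.*

*The same is true if $n$ is restricted to a subsequence, both in (2.2) and in (a)–(c).*

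**Theorem 2.** *Let $\{\mathbf X_i\}$ be strictly stationary and $\phi$-mixing. Let $l(n)$ be nonrandom, with $l(n)\to\infty$ and $l(n)=o(n)$. If $W_{l(n)}\Longrightarrow W$, then $W^*_{n,l(n)}\Longrightarrow W$ in probability.*

Convergence in probability means that every subsequence has a further subsequence along which the convergence holds almost surely.

**Corollary 1.** *For a strictly stationary $\phi$-mixing sequence, the following are equivalent:*

*(i) $W_n\Longrightarrow W$;*

*(ii) $B_n\Longrightarrow W$;*

*(iii) $W^*_{n,l(n)}\Longrightarrow W$ almost surely for all block lengths, possibly depending on the data, that satisfy (2.2) almost surely;*

*(iv) $W^*_{n,l(n)}\Longrightarrow W$ in probability for all nonrandom $l(n)\to\infty$ with $l(n)=o(n)$;*

*(v) $W^*_{n,\lfloor n^\gamma\rfloor}\Longrightarrow W$ in probability for one $\gamma\in(0,1)$.*

**Corollary 2.** *If $\{\mathbf X_i\}$ is strictly stationary and*
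$$\sum_j\phi^{1/2}(2^j)<\infty,\tag{2.3}$$
*then (i)–(v) hold, with $W$ centered Gaussian with covariance $\lim\Gamma_n$.*

Condition (2.3) holds when $\phi(n)=O((\log n)^{-2-\varepsilon})$. It also follows from (2.1), which forces $\phi(n)=o(1/n)$. The uniform topology is finer than the Skorohod topology, so Corollary 2 already contains the theorem of Kim, Shin and Song. For the unbootstrapped process under such slow rates, see Shao and Yu (1996) and Ben Hariz (2005).

Corollary 1 applies to sequences that mix arbitrarily slowly. Let $\{z_i\}$ be any stationary $\phi$-mixing sequence in $[0,1)$. Let $a_i,b_i$ be independent uniform variables, independent of $\{z_i\}$, and put
$$\mathbf X_i=\big(a_i,\ b_i,\ (z_i+a_{i-1}+b_{i-2})\bmod1\big).$$
This sequence is $\phi$-mixing and pairwise independent. Hence $\Gamma_n=\Gamma_1$, and (ii) holds. Since $z_i$ is a function of $\mathbf X_{i-2},\mathbf X_{i-1},\mathbf X_i$, the mixing coefficients of $\{\mathbf X_i\}$ at lag $n$ are at least those of $\{z_i\}$ at lag $n+2$. The latter can tend to zero arbitrarily slowly (Kesten and O'Brien, 1976).

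We do not claim that $\phi$-mixing alone implies (i), or that the power of the logarithm in (2.2) is optimal.

## 3. Proof and Technical Lemmas

We first pass to uniform marginals. With independent uniform variables $\chi_{ij}$, independent of the data, put
$$Y_{ij}=(1-\chi_{ij})F^{(j)}(X_{ij}-)+\chi_{ij}F^{(j)}(X_{ij}).$$
The sequence $\{\mathbf Y_i\}$ is stationary, has uniform marginals, and has mixing coefficients at most $\phi(n)$. Almost surely, for all $\mathbf x$, we have $\mathbf X_i\le\mathbf x$ exactly when $\mathbf Y_i\le(F^{(j)}(x_j))_j$. It therefore suffices to treat the processes built from $\{\mathbf Y_i\}$, restricted to an arbitrary set $I\subset[0,1]^p$. Almost sure statements return to the original space by Fubini's theorem.

Let $G$ be the distribution function of $\mathbf Y_0$, and let $\mathcal F_j=\sigma(\mathbf Y_i,i\le j)$. Minkowski's inequality gives
$$\operatorname{Var}(W_l(\mathbf s)-W_l(\mathbf t))\le lp\,|\mathbf s-\mathbf t|_\infty.\tag{3.1}$$
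In particular, $B_l$ has a continuous version on $[0,1]^p$.

Unless stated otherwise, $C$ and $c$ are positive constants depending only on $p$. The meaning of "$l$ large" may also depend on the sequence $\phi$.

Fix $l$, let $L=\lceil2\log_2l\rceil$, and let $Q_l$ be the grid of mesh $2^{-L}$ in $[0,1]^p$. Then $|Q_l|\le(3l^2)^p$. Write $\underline{\mathbf t}$ and $\overline{\mathbf t}$ for $\mathbf t$ rounded down and up to $Q_l$.

We use the standard dyadic decomposition of orthants. Let $\mathcal D$ consist of the products of $p$ dyadic intervals $(a2^{-j},(a+1)2^{-j}]\subset(0,1]$, each of some level $0\le j\le L$. Put $\Lambda=(L+1)^p$. Each point of $(0,1]^p$ lies in $\Lambda$ of these boxes. For $\mathbf t\in Q_l$, the set $(\mathbf 0,\mathbf t]$ is a disjoint union of at most $\Lambda$ of them.

In $\mathbb R^{\mathcal D}$, with its usual norm $|\cdot|$, let
$$\xi_i=(2\sqrt\Lambda)^{-1}\big(1_{[\mathbf Y_i\in D]}-P(\mathbf Y_0\in D)\big)_{D\in\mathcal D}.$$
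Let $v_{\mathbf t}$ be $2\sqrt\Lambda$ times the indicator vector of the boxes making up $(\mathbf 0,\mathbf t]$. We regard random vectors as linear functionals and write $\xi_i(v)=\langle\xi_i,v\rangle$. Almost surely,
$$|\xi_i|\le1,\qquad|v_{\mathbf t}|\le2\Lambda,\qquad\xi_i(v_{\mathbf t})=1_{[\mathbf Y_i\le\mathbf t]}-G(\mathbf t).$$

Put $U_j=l^{-1/2}(\xi_{j+1}+\dots+\xi_{j+l})$. On the grid, $W_l$ is represented by $U_0$, and $W^*_{n,l}$ by
$$W^*=k^{-1/2}\sum_{i=1}^k(U_{S_i}-E^*U_{S_1}).$$
Finally, define Euclidean norms on $\mathbb R^{\mathcal D}$ by
$$\|v\|_m^2=m^{-1}E\big[(\xi_1+\dots+\xi_m)(v)\big]^2+l^{-1/2}|v|^2.$$
If $\eta$ is an independent standard Gaussian vector, then $\|v\|_l^2$ is the variance of $(U_0+l^{-1/4}\eta)(v)$.

The first lemma uses a classical stopping argument for $\phi$-mixing sums; compare Peligrad (1985).

**Lemma 3.1.** *There are an absolute constant $A_0$ and numbers $\delta_l\to0$ with the following property. For $l$ large, $m\ge l^{7/8}$ and $v\ne0$, the variable $z=m^{-1/2}(\xi_1+\dots+\xi_m)(v)/\|v\|_m$ satisfies, almost surely,*
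$$E[e^{|z|/A_0}\mid\mathcal F_0]\le2,\qquad|E[z\mid\mathcal F_0]|\le\delta_l,\qquad|E[z^2\mid\mathcal F_0]-Ez^2|\le\delta_l.$$

**Proof.** Let $s_j=f(\mathbf Y_1)+\dots+f(\mathbf Y_j)$, where $f$ is centered and $|f|\le b$. Put $\sigma_j^2=Es_j^2$, and take $q$ with $\phi(q)\le1/16$.

If $j+q\le m$, the correlation of $s_j$ and $s_m-s_{j+q}$ has modulus at most $2\phi^{1/2}(q)\le1/2$ (Bradley, 2005, (1.13)). Their sum therefore has variance at least $3\sigma_j^2/4$. If $m-q<j\le m$, then $\sigma_j\le\sigma_m+qb$. In both cases
$$\sigma_j\le\tau:=2(\sigma_m+qb),\qquad j\le m.\tag{3.2}$$

Discard the first $q$ terms and use Chebyshev's inequality. This gives $P(|s_j|>5\tau\mid\mathcal F_0)\le1/16+\phi(q)\le1/8$ for $j\le m$. The same bound holds from any starting time. Stopping when $|s_j|$ first exceeds $10\tau$, we get
$$\tfrac78P\big(\max_{j\le m}|s_j|>10\tau\mid\mathcal F_0\big)\le P(|s_m|>5\tau\mid\mathcal F_0)\le\tfrac18.$$
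The overshoot is at most $b\le\tau$. Restarting at successive stopping times gives
$$P\big(\max_{j\le m}|s_j|>11r\tau\mid\mathcal F_0\big)\le7^{-r},\qquad r=1,2,\dots$$

Now take $f(\mathbf Y_i)=\xi_i(v)$, $b=|v|$ and $q=\lceil l^{1/8}\rceil$. Since $\sqrt m\|v\|_m\ge\max(\sigma_m,l^{3/16}|v|)$, we have
$$qb\le2l^{-1/16}\sqrt m\|v\|_m,\qquad\tau\le6\sqrt m\|v\|_m.$$
This proves the exponential bound.

Let $z'=(s_m-s_q)/(\sqrt m\|v\|_m)$, so that $|z-z'|\le2l^{-1/16}$. The conditional and unconditional distribution functions of $z'$ differ at $x$ by at most $\min(\phi(q),Ce^{-c|x|})$. Integration gives the other two bounds, with $\delta_l=C(\phi^{1/2}(q)+l^{-1/16})$. □

Let $Z$ be a random linear functional on a Euclidean space with norm $\|\cdot\|$, and let $D$ be a set of vectors. An *$(A,\delta)$-splitting of $Z$ into $K$ pieces on $D$* is a representation
$$Z=K^{-1/2}(Z_1+\dots+Z_K)$$
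by random linear functionals adapted to a filtration $(\mathcal G_b)$, with the following property. For every $b$ and every nonzero $v\in D$, the variable $z=Z_b(v)/\|v\|$ satisfies
$$E[e^{|z|/A}\mid\mathcal G_{b-1}]\le2,\qquad|E[z\mid\mathcal G_{b-1}]|\le\delta,\qquad\operatorname{Var}(z\mid\mathcal G_{b-1})\ge1/A.\tag{3.3}$$
Successive conditioning then gives
$$E\big[\exp\big(\sqrt K|Z(v)|/(A\|v\|)\big)\mid\mathcal G_0\big]\le2^K.\tag{3.4}$$

Without a rate we have no uniform comparison of the norms $\|\cdot\|_l$ and $\|\cdot\|_{l/K}$. The next lemma supplies one on a subspace of small codimension.

**Lemma 3.2.** *There is an absolute constant $A\ge1$ with the following property. Let $\delta>0$, let $l$ be large depending on $\delta$, and let $J$ be the least integer with $2^J\ge4p\log(3l^2)$. For each $0\le j\le J$ there is a subspace $V_j$ of codimension at most $\delta j^3$ on which $U_0+l^{-1/4}\eta$ has an $(A,\delta)$-splitting into $2^j$ pieces, for the norm $\|\cdot\|_l$. Moreover, if $v\in V_j$, $\|v\|_l=1$ and $0\le\lambda\le2^{j/2}/A$, then*
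$$E[\cosh(\lambda U_0(v))\mid\mathcal F_0]\le\exp(2A^2\lambda^2).\tag{3.5}$$

**Proof.** For $m\ge l^{7/8}$, put
$$\bar\xi=m^{-1/2}(\xi_1+\dots+\xi_m),\qquad h=m^{-1/2}E[\xi_{m+1}+\dots+\xi_{2m}\mid\mathcal F_m].$$
Then
$$\|v\|_{2m}^2-\|v\|_m^2=E[\bar\xi(v)h(v)].$$
Diagonalize this quadratic form in a $\|\cdot\|_m$-orthonormal basis $(e_a)$, and call its eigenvalues $\lambda_a$.

Apply Lemma 3.1 to a countable dense set of vectors. Almost surely, $|h(v)|\le\delta_l\|v\|_m$ for all $v$ simultaneously, which means that $\sum_ah(e_a)^2\le\delta_l^2$. Since $E\bar\xi(e_a)^2\le1$, the Cauchy–Schwarz inequality gives the dimension-free bound
$$\sum_a\lambda_a^2\le\sum_aEh(e_a)^2\le\delta_l^2.$$
Hence, for $j\ge1$, there is a subspace of codimension at most $4\delta_l^2j^2$ on which
$$\big|\|v\|_{2m}^2-\|v\|_m^2\big|\le\|v\|_m^2/(2j).$$

Put $m_i=2^{J-i}\lfloor l/2^J\rfloor$ for $0\le i\le J$. These numbers exceed $l^{7/8}$ when $l$ is large. Let $V_0$ be the whole space. For $j\ge1$, let $V_j$ be the intersection of the above subspaces for $m=m_1,\dots,m_j$. Its codimension is at most $4\delta_l^2j^3$. On $V_j$, the ratio $\|v\|_{m_0}^2/\|v\|_{m_i}^2$ lies in $[1/2,2]$ for all $i\le j$.

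Since $0\le l-m_0<2^J$,
$$\big|\|v\|_l-\|v\|_{m_0}\big|\le2^{J+1}l^{-1/2}|v|\le2^{J+1}l^{-1/4}\|v\|_l.$$
For large $l$ we conclude that $\frac12\|v\|_l\le\|v\|_{m_i}\le2\|v\|_l$ whenever $v\in V_j$ and $i\le j$.

Let $K=2^i$ with $i\le j$. Cut $\{1,\dots,l\}$ into $K$ consecutive stretches of length $m_i$, adding the $l-m_0$ remaining indices to the last one. Write $\eta=K^{-1/2}\sum_b\eta_b$ with independent standard Gaussian vectors $\eta_b$, and put
$$Z_b=(K/l)^{1/2}\sum_{a\in\text{stretch }b}\xi_a+l^{-1/4}\eta_b.$$
Let $\mathcal G_b$ be generated by $\eta_1,\dots,\eta_b$ and all data up to the end of stretch $b$, so that $\mathcal G_0=\mathcal F_0$.

The remaining indices contribute at most $2^{3J/2}l^{-1/4}\|v\|_l=o(1)\|v\|_l$ to $Z_K(v)$, and $Km_i/l\to1$. By Lemma 3.1, uniformly over $v\in V_j$, the variable $Z_b(v)$ has conditional mean $o(1)\|v\|_l$ and conditional variance $(1+o(1))\|v\|_{m_i}^2$. It also satisfies the exponential bound in (3.3) with an absolute constant. Thus we have a splitting on $V_j$ into $2^i$ pieces for every $i\le j$.

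By Jensen's inequality, (3.4) holds for $U_0$ itself, for each of these $K$. If $\lambda\ge1/A$, use the least $K=2^i\ge A^2\lambda^2$ to obtain (3.5). If $\lambda<1/A$, use $K=1$ and the inequality $\cosh(\lambda x)-1\le A^2\lambda^2(\cosh(x/A)-1)$. □

Let $T$ be a finite subset of a Euclidean space, with $0\in T$. Put $w(T)=E\max_Tg$, where $g$ is the centered Gaussian linear functional with $Eg(v)^2=\|v\|^2$. We use two results from Talagrand (2014, Chapter 2). The first is the generic chaining bound combined with the majorizing measure theorem. The second is the partitioning theorem for functionals satisfying a growth condition, combined with the chaining bound for $g$.

**(T1)** Suppose that $\zeta(0)=0$ and that $P(|\zeta(s)-\zeta(t)|>\sqrt u\|s-t\|)\le e^{-u}$ for all $s,t\in T$ and $u\ge1$. Then $E\max_T\zeta^2\le Cw(T)^2$, with $C$ absolute.

**(T2)** Let $r\ge8$ be an integer and let $c^*>0$. Let $\Phi\ge0$ be an increasing function on the nonempty subsets of $T$. Suppose that
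$$\Phi(H_1\cup\dots\cup H_m)\ge c^*a\sqrt{\log m}+\min_i\Phi(H_i)$$
whenever $m\ge4$, $a>0$, the points $t_1,\dots,t_m\in T$ satisfy
$$a\le\|t_i-t_{i'}\|\le2ra\qquad(i\ne i'),\tag{3.6}$$
and each $H_i$ lies within distance $2a/r$ of $t_i$. Then $w(T)\le C(r,c^*)\,(\Phi(T)+\operatorname{diam}T)$.

**Lemma 3.3.** *Let $Z$ be a random linear functional. Let $A\ge1$ and $0\le\delta\le1$, and let $J\ge0$ satisfy $2^J\ge2\log|T|$. For $0\le j\le J$, let $\Pi_j$ be an orthogonal projection whose kernel has dimension at most $\delta j^3$. Suppose that $EZ(v)^2\le\|v\|^2$ on these kernels.*

*(a) If, for every $j$ and every nonzero $v\in\Pi_j(T-T)$,*
$$E\exp\big(2^{j/2}|Z(v)|/(A\|v\|)\big)\le2^{2^j},\tag{3.7}$$
*then $E\max_T|Z|\le Cw(T)$.*

*(b) Suppose that $\delta\le\delta(A)$ and that, for every $j$, $Z$ has an $(A,\delta)$-splitting into $2^j$ pieces on $\Pi_j(T-T)$. Then*
$$E\max_T|Z|\le Cw(T),\qquad P\big(\max_T|Z|\ge cw(T)\big)\ge c.\tag{3.8}$$

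*Here and in the proof, $C$, $c$ and $\delta(A)$ are positive and depend only on $A$.*

**Proof.** We may assume that $T\ne\{0\}$.

*Step 1: the upper bound.* Let $R_j$ be the norm of the restriction of $Z$ to $\ker\Pi_j$. Expanding in an orthonormal basis gives $ER_j^2\le j^3$. By (3.7), for $v\in T-T$ and $y>0$,
$$P\big(|Z(\Pi_jv)|>A(1+y)2^{j/2}\|v\|\big)\le e^{-y2^j}.\tag{3.9}$$
Define
$$\Theta=1+\max_{j\le J}2^{-j/2}R_j+2^{-J/2}\max_{0\ne v\in T-T}\frac{|Z(\Pi_Jv)|}{\|v\|}.$$
We have $\sum_jj^32^{-j}<\infty$ and $|T|^2\le e^{2^J}$. A union bound in (3.9) therefore gives $E\Theta^2\le C$.

We claim that
$$P\big(|Z(v)|>5A\Theta\sqrt u\|v\|\big)\le e^{-u},\qquad v\in T-T,\ u\ge1.\tag{3.10}$$
Indeed, $|Z(v)|\le|Z(\Pi_jv)|+R_j\|v\|$. If $u\le2^J$, take the least $j$ with $2^j\ge u$ and use (3.9) with $y=1$. If $u>2^J$, the event in (3.10) is empty, because $|Z(v)|\le\Theta2^{J/2}\|v\|$.

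Apply (T1) to $Z/(5A\Theta)$ and then use the Cauchy–Schwarz inequality. This proves (a). By (3.4), it also proves the first half of (b).

From now on assume the hypotheses of (b). Fix $\theta=\theta(A)\ge1$ such that $\Omega_0=\{\Theta\le\theta\}$ has probability at least $3/4$. Write $P_0(\cdot)=P(\Omega_0\cap\cdot)$.

Every $z$ satisfying (3.3) also satisfies
$$E[\min(|z+y|,1)\mid\mathcal G_{b-1}]\ge c_0\tag{3.11}$$
for all $\mathcal G_{b-1}$-measurable $y$, where $c_0=c_0(A)\in(0,1]$. To see this, let $z'$ be a conditionally independent copy of $z$. The difference $z-z'$ has conditional second moment at least $2/A$ and conditional fourth moment at most $C$. The Paley–Zygmund inequality bounds $E[\min(|z-z'|,1)\mid\mathcal G_{b-1}]$ from below, and the triangle inequality gives (3.11).

*Step 2: a Sudakov minoration.* We show that there are $c_1,C_1>0$, depending only on $A$, with the following property. Let $r\ge8$, and let $\delta$ be small depending on $A$ and $r$. Suppose that $m\ge4$, that $t_1,\dots,t_m\in T$ satisfy (3.6), and that these points lie within distance $R$ of some $t\in T$. Then
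$$P_0\Big(\max_iZ(t_i-t)<c_1a\sqrt{\log m}-C_1R\sqrt u\Big)\le e^{-u},\qquad u\ge1.\tag{3.12}$$
It is enough to prove the bound $3e^{-u}$, since we can then replace $u$ by $3u$.

Let $K=2^j$ be the largest power of two with $4^K\le m$. Then $j\le J$ and $\log m\le3K$. Note also that $a\le2R$. If $u>K$, then $a\sqrt{\log m}\le2R\sqrt{3u}$, and the claim follows from (3.10) applied to $t_1-t$. So assume $u\le K$.

Put $\gamma=c_0/(16\theta)$. The components of the $t_i$ in $\ker\Pi_j$ lie in a ball of radius $2ra$. This ball can be covered by at most $(1+8r/\gamma)^{\delta j^3}$ sets of diameter $\gamma a$. Since $j^3\le4K$, this number is at most $2^K$ when $\delta$ is small. After relabelling, the kernel components of $t_1,\dots,t_{2^K}$ are therefore within $\gamma a$ of one another.

For $i\le2^K$, put $v_i=\Pi_j(t_i-t_1)$. Then
$$\|v_i-v_{i'}\|\ge a/2\quad(i\ne i'),\qquad\|v_i\|\le\Delta:=\min(2R,2ra).$$

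Take the splitting into $K$ pieces, and play a knockout tournament among the indices $1,\dots,2^K$. The score of $i$ after round $b$ is
$$s_b(i)=Z_1(v_i)+\dots+Z_b(v_i).$$
In round $b$, pair the surviving indices in increasing order. From each pair keep the index with the larger $s_b$, taking the smaller index in case of a tie. The pairing in round $b$ is $\mathcal G_{b-1}$-measurable.

Let $M_b$ be the average score of the survivors after round $b$, with $M_0=0$. Since $\max(x,y)=(x+y)/2+|x-y|/2$,
$$M_b-M_{b-1}=\alpha_b+\beta_b.$$
Here $\alpha_b$ is the average of $Z_b(v_i)$ over the indices entering round $b$, and $\beta_b$ is the average of $|s_b(i)-s_b(i')|/2$ over its pairs.

By convexity, $\alpha_b/\Delta$ satisfies the first two conditions in (3.3). After conditional centering, its conditional moment generating function is thus at most $e^{C\lambda^2}$ for $|\lambda|\le c$. Chernoff's bound with $\lambda=-c\sqrt{u/K}$ shows that, with probability at least $1-e^{-u}$,
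$$\sum_b\alpha_b\ge-\Delta\big(\delta K+C\sqrt{Ku}\big).$$

Next, $\beta_b\ge a\beta_b'/4$, where $\beta_b'$ is the average over the pairs of
$$\min\big(|s_b(i)-s_b(i')|/\|v_i-v_{i'}\|,\,1\big).$$
We have $0\le\beta_b'\le1$, and $E[\beta_b'\mid\mathcal G_{b-1}]\ge c_0$ by (3.11). By the Azuma–Hoeffding inequality, $\sum_b\beta_b'\ge c_0K-\sqrt{Ku}$ with probability at least $1-e^{-u}$.

Require that $2r\delta\le c_0/8$. With probability at least $1-2e^{-u}$, we obtain
$$\max_iZ(v_i)\ge K^{-1/2}M_K\ge c_0a\sqrt K/8-CR\sqrt u.$$
On $\Omega_0$,
$$|Z(t_i-t_1)-Z(v_i)|\le R_j\gamma a\le c_0a\sqrt K/16.$$
Finally, (3.10) gives $P_0(Z(t_1-t)<-5A\theta R\sqrt u)\le e^{-u}$. These bounds prove (3.12), with constants that do not depend on $r$.

*Step 3: the growth condition.* Put $C_2=\max(5A\theta,6C_1)$, and fix an integer $r\ge\max(32,4C_2/c_1)$. Step 2 now determines $\delta(A)$.

For nonempty $H\subset T$ and $t\in T$, let $R(H,t)=\max_{h\in H}\|h-t\|$. Let $\Phi(H)$ be the largest $y$ such that
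$$P_0\Big(\max_{h\in H}Z(h-t)<y-C_2R(H,t)\sqrt u\Big)\le e^{-u}\quad\text{for all }t\in T,\ u\ge1.\tag{3.13}$$
The value $y=0$ is admissible by (3.10). The admissible values are bounded above because $P(\Omega_0)>1/e$, and their supremum is admissible by continuity from below. Enlarging $H$ makes the event in (3.13) smaller, so $\Phi$ is increasing.

Take $t_i$ and $H_i$ as in (T2), and let $H=\bigcup_iH_i$. Fix $t\in T$ and $u\ge1$, and put $R=R(H,t)$. The sets $H_1$ and $H_2$ are at least $a/2$ apart. Hence $a\le4R$, and so $\|t_i-t\|\le2R$ for all $i$.

By (3.13) and (3.12), outside a set of $P_0$-measure at most $2e^{-2u}\le e^{-u}$, we have both
$$\max_{h\in H_i}Z(h-t_i)\ge\Phi(H_i)-C_2\frac{2a}r\sqrt{2u+\log m}\quad\text{for every }i$$
and
$$\max_iZ(t_i-t)\ge c_1a\sqrt{\log m}-2C_1R\sqrt{2u}.$$
Add these inequalities at an index $i$ that maximizes $Z(t_i-t)$:
$$\max_{h\in H}Z(h-t)\ge\min_i\Phi(H_i)+\Big(c_1-\frac{2C_2}r\Big)a\sqrt{\log m}-\Big(2C_1+\frac{8C_2}r\Big)R\sqrt{2u}.$$
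Our choices give $2C_2/r\le c_1/2$ and $\sqrt2(2C_1+8C_2/r)\le C_2$. Thus the growth condition holds with $c^*=c_1/2$. Writing $\rho=\max_{t\in T}\|t\|$, we obtain from (T2)
$$w(T)\le C(\Phi(T)+\rho).$$

Suppose first that $\Phi(T)\ge2C_2\rho$. Then $w(T)\le C\Phi(T)$, and (3.13) with $t=0$ and $u=1$ gives
$$P\big(\max_TZ\ge\Phi(T)/2\big)\ge3/4-1/e.$$
Otherwise $w(T)\le C\rho$. Since $\Pi_0$ is the identity, (3.11) applies to $Z(t)/\rho$, where $t\in T$ has norm $\rho$. It gives $P(|Z(t)|\ge c_0\rho/2)\ge c_0/2$. In both cases (3.8) follows. □

We turn to the bootstrap. Let $D_l$ be the set of sums of at most four vectors $\pm v_{\mathbf t}$ with $\mathbf t\in Q_l$.

**Lemma 3.4.** *There are a number $l_0$ and an event $\Omega_1$ of probability one on which the following holds. For all large $n$, all $l_0\le l\le n/\log^3n$ and all $v\in D_l$,*
$$\max_{0\le j\le n-l}|U_j(v)|\le C\|v\|_l\log n,$$
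$$|E^*U_{S_1}(v)^a-EU_0(v)^a|\le C\Big(\delta_l+\sqrt{k^{-1}\log^3n}\Big)\|v\|_l^a,\qquad a=1,2.$$

**Proof.** There are $O(n^{8p+2})$ triples $(l,v,j)$. By Lemma 3.1, we can choose $M=C\log n$ so that $P(|U_j(v)|>M\|v\|_l\mid\mathcal F_j)\le n^{-8p-4}$. The Borel–Cantelli lemma gives the first assertion.

Fix $l$ and $v\ne0$, and split $\{0,\dots,n-l\}$ into residue classes modulo $l$. Each class has $k'\in\{k-1,k\}$ elements, and its blocks are consecutive and disjoint. Let $z_j$ equal $U_j(v)/\|v\|_l$ if this has modulus at most $M$, and zero otherwise. By Lemma 3.1 and the Cauchy–Schwarz inequality,
$$\big|E[z_j^a\mid\mathcal F_j]-EU_0(v)^a/\|v\|_l^a\big|\le\delta_l+C/n.$$

Within a class, the variables $d_j=z_j^a-E[z_j^a\mid\mathcal F_j]$ are martingale differences. They are bounded by $2M^2$ and have conditional variances at most $C$. Freedman's (1975) inequality gives
$$P\Big(\Big|\sum_{j\in\text{class}}d_j\Big|>xk'\Big)\le2\exp\Big(-\frac{cx^2k}{1+M^2x}\Big).$$
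Take $x=C'(k^{-1}\log^3n)^{1/2}$, which is at most $2C'$. For large $C'$, the right side is at most $2n^{-8p-4}$. A union bound over $l$, $v$ and the classes, followed by the Borel–Cantelli lemma, completes the proof. □

For a function $x$ on $[0,1]^p$, put $\operatorname{osc}(x)=\sup_{\mathbf t}|x(\mathbf t)-x(\underline{\mathbf t})|$.

**Lemma 3.5.** *For large $l$, both $E\operatorname{osc}(W_l)$ and $E\operatorname{osc}(B_l)$ are at most $Cl^{-1/5}\log l$. On $\Omega_1$, for $n$ and $l$ as in Lemma 3.4, so is $E^*\operatorname{osc}(W^*_{n,l})$.*

**Proof.** For $B_l$, use (3.1) and Dudley's entropy bound.

Let $u_{\mathbf t}=v_{\overline{\mathbf t}}-v_{\underline{\mathbf t}}$. By (3.1), $\|u_{\mathbf t}\|_l^2\le p/l+16\Lambda^2l^{-1/2}\le l^{-2/5}$ for large $l$. Define
$$f_{\mathbf t}(j)=l^{-1/2}\sum_{i=j+1}^{j+l}\big(1_{[\mathbf Y_i\le\mathbf t]}-1_{[\mathbf Y_i\le\underline{\mathbf t}]}-G(\mathbf t)+G(\underline{\mathbf t})\big).$$
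Monotonicity gives
$$|f_{\mathbf t}(j)|\le|U_j(u_{\mathbf t})|+pl^{-3/2}.$$
There are at most $|Q_l|^2$ vectors $u_{\mathbf t}$. The exponential bound of Lemma 3.1 now proves the assertion for $W_l$.

The quantity $\operatorname{osc}(W^*_{n,l})$ is the supremum of the modulus of the empirical process of $S_1,\dots,S_k$ over the class $\{f_{\mathbf t}\}$. By Lemma 3.4, these functions have $L^2(P^*)$-norm less than $\sigma=Cl^{-1/5}$ and are bounded by $\sigma\log n$.

Let $\mu$ be the average of the law of $\mathbf Y_0$ and the $P^*$-expected bootstrap empirical measure. Using its marginal quantiles, we can cover the orthants by $(C/\epsilon)^{2p}$ brackets of $\mu$-measure at most $\epsilon^2$. The empirical measure of a block takes values in $[0,1]$, so these give $L^2(P^*)$-brackets of size $C\sqrt l\,\epsilon$ for the normalized, centered block sums. Hence $\{f_{\mathbf t}\}$ has bracketing numbers at most $(Cl/\epsilon)^C$ for $\epsilon\le1$.

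The bracketing integral up to $\sigma$ is therefore $\mathcal J\le C\sigma\sqrt{\log l}$. Lemma 3.4.2 of van der Vaart and Wellner (1996) bounds the expected supremum by
$$C\mathcal J\Big(1+\frac{\mathcal J\,\sigma\log n}{\sigma^2\sqrt k}\Big)\le C\sigma\log l.\qquad\square$$

**Proof of Theorem 1.** Fix $\omega\in\Omega_1$ and write $l=l(n)$. For a finite partition $\mathcal P$ of $I$, write $\mathbf s\sim\mathbf t$ when the two points lie in the same cell. Put
$$\|x\|_{\mathcal P}=\sup_{\mathbf s\sim\mathbf t}|x(\mathbf s)-x(\mathbf t)|,\qquad T=\{v_{\underline{\mathbf s}}-v_{\underline{\mathbf t}}:\mathbf s\sim\mathbf t\}.$$
Let $w_l(\mathcal P)$ be $w(T)$ for the norm $\|\cdot\|_l$. Note that $0\in T$, $T-T\subset D_l$, and $2\log|T|\le2^J$ for the $J$ of Lemma 3.2.

Let $\mathbb V_n$ be any one of $W_l$, $B_l$ and $W^*_{n,l}$. In the last case, probabilities and expectations are taken with the data fixed. We show that $\mathbb V_n$ has a tight weak limit if and only if
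$$\Gamma_l\text{ has a finite pointwise limit }\Gamma\text{ on }I\times I,\qquad\inf_{\mathcal P}\limsup_nw_l(\mathcal P)=0.\tag{3.14}$$
We also show that the limit is then centered Gaussian with covariance $\Gamma$. This proves the theorem, since (3.14) is the same in all three cases.

By Theorems 1.5.4 and 1.5.6 of van der Vaart and Wellner (1996), convergence to a tight limit is equivalent to convergence of the finite-dimensional laws together with the following condition:
$$\text{for every }\epsilon>0\text{ there is }\mathcal P\text{ with }\limsup_nP(\|\mathbb V_n\|_{\mathcal P}>\epsilon)<\epsilon.\tag{3.15}$$
Outer probability is understood where needed.

*Tightness.* In the three cases, let $Z$ be $U_0+l^{-1/4}\eta$, $g$ and $W^*+l^{-1/4}\eta$, respectively. We realize $g$ as $g_0+l^{-1/4}\eta$, where $g_0$ is Gaussian with the covariance of $U_0$ and $g_0(v_{\mathbf t})=B_l(\mathbf t)$ on $Q_l$.

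We check that Lemma 3.3(b) applies for large $n$. In the first case, use Lemma 3.2 with $\delta=\delta(A)$, and let $\Pi_j$ be the $\|\cdot\|_l$-orthogonal projection onto $V_j$. In the other two cases, take $\delta=0$ and let every $\Pi_j$ be the identity. The functional $g$ splits into independent copies of itself.

For the bootstrap, let $K=2^j\le2^J\le C\log n$. Divide $\{1,\dots,k\}$ into $K$ groups whose sizes differ by at most one, and put
$$Z_b=(K/k)^{1/2}\sum_{i\in\text{group }b}(U_{S_i}-E^*U_{S_1})+l^{-1/4}\eta_b.$$
These pieces are independent and centered. By Lemma 3.4 and (2.2), $Z_b(v)/\|v\|_l$ has variance $1+o(1)$, uniformly over nonzero $v\in D_l$. Its non-Gaussian summands are bounded by $C(K/k)^{1/2}\log n=o(1)$. Bernstein's inequality gives (3.3) with an absolute constant.

Thus (3.8) holds in all three cases. Moreover,
$$\Big|\|\mathbb V_n\|_{\mathcal P}-\max_T|Z|\Big|\le2\operatorname{osc}(\mathbb V_n)+l^{-1/4}\max_T|\eta|.\tag{3.16}$$
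The right side tends to zero in mean, by Lemma 3.5 and the bound $E\max_T|\eta|\le C\Lambda\sqrt{\log l}$.

By the upper bound in (3.8), the second condition in (3.14) implies (3.15). Conversely, let $\mathcal P$ satisfy (3.15) for some $\epsilon<c$, with $c$ as in (3.8). Then $P(\max_T|Z|>2\epsilon)<c$ for large $n$. The lower bound in (3.8) forces $w_l(\mathcal P)\le2\epsilon/c$. So the two conditions are equivalent.

*Finite-dimensional laws.* Fix $\mathbf t_1,\dots,\mathbf t_d\in I$. Every subsequence has a further subsequence along which either the matrix $(\Gamma_l(\mathbf t_a,\mathbf t_b))$ converges or one of its diagonal entries tends to infinity. It suffices to show that $(\mathbb V_n(\mathbf t_a))_a$ has the corresponding normal limit in the first case and is not tight in the second. For $B_l$ this is clear.

For $W_l$, consider a linear combination of the centered indicators, with partial sums $s_m$ and variances $\sigma_m^2$. By (3.2) with $q$ fixed, either $\sigma_m$ is bounded or $\sigma_m\to\infty$. If it is bounded, $s_m/\sqrt m\to0$ in mean square. If $\sigma_m\to\infty$, then $s_m/\sigma_m$ is asymptotically standard normal, by Ibragimov's (1962) theorem for stationary $\phi$-mixing sequences with a moment of order greater than two. That theorem needs no rate. Both assertions follow, using the Cramér–Wold device.

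For the bootstrap, Lemma 3.5 and (3.1) allow us to replace $\mathbf t_a$ by $\underline{\mathbf t}_a$. In the first case the norms $\|v_{\underline{\mathbf t}_a}\|_l$ are bounded. Lemma 3.4 and polarization show that the bootstrap covariance matrix has the same limit as $(\Gamma_l(\mathbf t_a,\mathbf t_b))$. The summands are $O(k^{-1/2}\log n)=o(1)$, so Lindeberg's theorem applies. In the second case, take $v=v_{\underline{\mathbf t}_a}$ for the diverging entry. The same argument shows that $W^*(v)/\|v\|_l$ is asymptotically standard normal, while $\|v\|_l\to\infty$.

Every step applies equally along a subsequence. □

**Proof of Theorem 2.** By passing to subsequences, we may assume either that $k>\log^4n$ for all $n$ or that $k\le\log^4n$ for all $n$. Theorem 1 covers the first case, so assume the second.

The part of the preceding proof that concerns $W_l$ and $B_l$ uses only $l\to\infty$. Hence (3.14) holds and $B_l\Longrightarrow W$. Expectations below are over both the data and the resampling. Since $l$ is now of order at least $n/\log^4n$, Lemma 3.5 gives
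$$E\operatorname{osc}(W^*_{n,l})\le2\sqrt k\,E\operatorname{osc}(W_l)\to0.\tag{3.17}$$

Fix $\mathcal P$, and define $T$ as before. We claim that, for large $n$,
$$E\max_T|W^*|\le Cw_l(\mathcal P).\tag{3.18}$$
Let $N_b$ be the number of indices $i$ with $bl\le S_i<(b+1)l$, and put $\nu^2=\sum_bN_b^2$. For $l\le n/2$,
$$E\nu^2\le k+k^2l/(n-l+1)\le3k.$$
With independent random signs $\varepsilon_i$, put $Z=\nu^{-1}\sum_i\varepsilon_iU_{S_i}$. By symmetrization,
$$E\max_T|W^*|\le2E\big[\nu k^{-1/2}\max_T|Z|\big].$$
It therefore suffices to apply Lemma 3.3(a) to $Z$ with $S_1,\dots,S_k$ held fixed.

The signs give $EZ(v)^2\le\|v\|_l^2$, since $\nu^2\ge k$. Take the subspaces $V_j$ of Lemma 3.2 with $\delta=1$. Let $v\in V_j$ with $\|v\|_l=1$, and put $\lambda=2^{j/2}/(2A)$ and $x_i=\lambda U_{S_i}(v)/\nu$. Then $Ee^{\pm\lambda Z(v)}=E\prod_i\cosh x_i$.

For the indices counted by a nonzero $N_b$, the arithmetic–geometric mean inequality and Jensen's inequality give
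$$\prod_i\cosh^2x_i\le N_b^{-1}\sum_i\cosh(2N_bx_i).$$
The right side is $\mathcal F_{(b+2)l}$-measurable. Since $N_b\le\nu$, inequality (3.5) bounds its conditional expectation given $\mathcal F_{bl}$ by $\exp(2^{j+1}N_b^2/\nu^2)$.

Separate even and odd $b$ by the Cauchy–Schwarz inequality, and condition successively. This yields $Ee^{\pm\lambda Z(v)}\le e^{2^j}$, and hence $Ee^{\lambda|Z(v)|}\le8^{2^j}$. By Jensen's inequality, (3.7) holds with $6A$ in place of $A$. This proves (3.18).

Next let $v=\sum_ac_av_{\underline{\mathbf t}_a}$, with fixed coefficients and fixed points of $I$. By (3.14), $\|v\|_l$ is bounded. Use Lemma 3.1 and the orthogonality of martingale differences within each residue class modulo $l$. This gives
$$E\big|E^*U_{S_1}(v)^a-EU_0(v)^a\big|=O(\delta_l+k^{-1/2})\quad(a=1,2),\qquad EE^*|U_{S_1}(v)|^3=O(1).$$
Since $k\to\infty$, Lyapunov's theorem and (3.17) show that the finite-dimensional bootstrap laws converge in probability to those of $W$.

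Finally, choose one point in each cell of $\mathcal P$. The bounded Lipschitz distance between the bootstrap law and the law of $W$ is at most the corresponding distance at these points, plus
$$E^*\|W^*_{n,l}\|_{\mathcal P}+E\min(\|W\|_{\mathcal P},2).$$
By (3.16) for $B_l$, the last term is at most $\limsup_nw_l(\mathcal P)$. Together with (3.17) and (3.18), this shows that the outer expectation of the distance has upper limit at most $C\limsup_nw_l(\mathcal P)$. By (3.14), that expectation tends to zero. The distance therefore tends to zero almost surely along a further subsequence. □

**Proof of Corollary 1.** Theorem 1 with $l(n)=\lfloor\sqrt n\rfloor$ shows that (i) and (ii) are equivalent. It also shows that (i) implies (iii), because $\Omega_1$ does not depend on the block lengths. Theorem 2 shows that (i) implies (iv). Each of (iii) and (iv) implies (v).

Assume (v). Every subsequence has a further subsequence along which (c) holds at some $\omega\in\Omega_1$, and hence along which (a) holds. Thus $W_{\lfloor n^\gamma\rfloor}\Longrightarrow W$. Since $\lfloor n^\gamma\rfloor$ takes every positive integer value, (i) follows. □

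**Proof of Corollary 2.** The maximal correlation coefficients of $\{\mathbf Y_i\}$ satisfy $\rho(n)\le2\phi^{1/2}(n)$, so $\sum_j\rho(2^j)<\infty$. Under this condition, for bounded $f$, the quantity $n^{-1}\operatorname{Var}\sum_{i\le n}f(\mathbf Y_i)$ converges and is at most $C\operatorname{Var}f(\mathbf Y_0)$, where $C$ depends only on the coefficients (Ibragimov, 1975; Peligrad, 1982).

Hence $\Gamma_n$ converges pointwise, and $\operatorname{Var}(B_n(\mathbf s)-B_n(\mathbf t))\le Cp|\mathbf s-\mathbf t|_\infty$ uniformly in $n$. Dudley's bound shows that $\{B_n\}$ is tight in $C([0,1]^p)$. This proves (ii), and Corollary 1 gives the rest. □
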